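# Approximation Schemes for Fair-Range Clustering in Minor-Free Graphs, Parameterized by the Number of Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

In fair-range clustering, each facility carries a subset of $\ell$ demographic labels, and at most $k$ facilities are opened so that the count of every label lies in a prescribed range. Zhang et al. (NeurIPS 2024) gave Euclidean approximation schemes whose running times are exponential in both $k$ and $\ell$. We show that $k$ is not needed as a parameter on planar graphs, or on graphs excluding any fixed minor. On these graphs, fair-range $k$-median and $k$-means have randomized $(1+\varepsilon)$-approximation algorithms running in $\Gamma(\ell,\varepsilon)n^{O(1)}$ time for a computable function $\Gamma$. All ranges and the bound $k$ are respected exactly, and facilities may have arbitrary opening costs. To our knowledge, no polynomial-time approximation scheme was known even for two labels on planar graphs. Without labels, we obtain efficient approximation schemes for $k$-median, $k$-means, and non-uniform facility location on minor-free graphs. Our main tool is a random non-contracting embedding of minor-free metrics into graphs of constant treewidth, which preserves each distance up to a factor of $1+\varepsilon$ with probability close to one.

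## 1 Introduction

The $k$-median and $k$-means problems ask for $k$ facilities that minimize the sum of the distances, or squared distances, from the clients to their nearest opened facilities. When the facilities must also represent a population, it is natural to prescribe how many of them belong to each demographic group. This leads to *fair-range clustering*.

We study the problem on networks. An instance consists of:

- a connected graph $G=(V,E)$ with positive integer edge lengths and shortest-path metric $d$;
- a nonempty list $C$ of clients located at vertices, with repetitions allowed;
- a set $F\subseteq V$ of facilities, where $f\in F$ has a label set $\tau(f)\subseteq\{1,\dots,\ell\}$ and an integer opening cost $o(f)\ge 0$;
- an integer $k$ and integer ranges $[\alpha_i,\beta_i]$ for $1\le i\le \ell$.

A set $S\subseteq F$ is *feasible* if $1\le |S|\le k$ and, for every $i$, between $\alpha_i$ and $\beta_i$ of its members carry label $i$. For a fixed integer $\rho\ge1$, we minimize

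$$\mathrm{cost}(S)=\sum_{f\in S}o(f)+\sum_{c\in C}d(c,S)^\rho .$$

With zero opening costs, $\rho=1$ gives fair-range $k$-median and $\rho=2$ gives fair-range $k$-means.

Since labels may overlap, deciding feasibility is NP-hard [Thejaswi et al., 2021]. The problem stays inapproximable on trees even when feasible solutions are easy to find [Gadekar and Thejaswi, 2025]. A super-polynomial dependence on $\ell$ is therefore to be expected. With both $k$ and $\ell$ as parameters, Thejaswi et al. [2022] obtained the ratios $1+2/e+\varepsilon$ and $1+8/e+\varepsilon$ for the two objectives in general metrics. Zhang et al. [2024] proposed using the structure of the metric to do better. They gave $(1+\varepsilon)$-approximations in Euclidean spaces with parameter dependence $2^{(k/\varepsilon)^{O(1)}+k\ell}$.

The labels explain the exponential dependence on $\ell$, but not the one on $k$. In high-dimensional Euclidean spaces, $k$ is needed because unconstrained clustering is already APX-hard [Guruswami and Indyk, 2003]. On planar and minor-free graphs, the unconstrained problems have polynomial-time approximation schemes [Cohen-Addad et al., 2019a]. We ask whether exact fairness constraints force $k$ back into the parameter on these graphs.

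We prove that they do not. For fixed $h$ and $\rho$, the problem on graphs with no $K_h$ minor has a randomized $(1+\varepsilon)$-approximation algorithm running in $\Gamma(\ell,\varepsilon)n^{O(1)}$ time (Theorem 2 in Section 3.4). Here $n$ is the input length, and the exponent depends only on $h$ and $\rho$. The function $\Gamma$ grows very quickly, and we do not optimize it. The result also improves on the best bounds we know for problems without labels, as the table shows.

| Problem | Earlier $(1+\varepsilon)$-approximations | This paper (fixed excluded minor) |
|---|---|---|
| Fair-range $k$-median and $k$-means | Minor-free: time exponential in $k$ and $\ell$, via Bhore et al. [2025] | $\Gamma(\ell,\varepsilon)n^{O(1)}$ |
| $k$-median and $k$-means | Minor-free: $n^{\varepsilon^{-O(1)}}$ time [Cohen-Addad et al., 2019a]. Planar $k$-median: $\Gamma(\varepsilon)n^{O(1)}$ time with $(1+\varepsilon)k$ facilities [Cohen-Addad et al., 2019b] | $\Gamma(\varepsilon)n^{O(1)}$, at most $k$ facilities |
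| Non-uniform facility location | Planar: $n^{\Gamma(\varepsilon)}$ time [Cohen-Addad et al., 2019c]. Minor-free: quasi-polynomial time, via Cohen-Addad et al. [2023] | $\Gamma(\varepsilon)n^{O(1)}$ |

The algorithm rests on an embedding theorem (Theorem 1 in Section 3.1). Every $K_h$-minor-free metric has a random non-contracting embedding in which each pair is stretched by at most $1+\varepsilon$ with probability at least $1-\eta$. The treewidth of the host graph depends only on $h$, $\varepsilon$, and $\eta$.

### 1.1 Other Related Work

For disjoint groups, constant-factor approximations are known in general metrics [Krishnaswamy et al., 2018, Hotegni et al., 2023]. The case of two disjoint groups with upper bounds is red-blue median [Hajiaghayi et al., 2012]. In general metrics, $k$-median is hard to approximate below $1+2/e$ [Jain et al., 2002], and a recent preprint matches this bound [OpenAI, 2026]. The excluded-minor assumption thus cannot simply be dropped. For max-min diversification, Mahabadi et al. [2026] give a constant-factor approximation parameterized by the number of overlapping groups.

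Schemes parameterized by $k$ exist in metrics of bounded scatter dimension [Abbasi et al., 2023], which include minor-free metrics [Bourneuf and Pilipczuk, 2025]. Bhore et al. [2025] extended them to matroid constraints. Enumerating the label sets of the $k$ opened facilities then gives the first entry of the table.

Low-treewidth embeddings with *additive* error proportional to the diameter were developed by Fox-Epstein et al. [2019], Filtser and Le [2021, 2022], and Chang et al. [2024], among others. The Ramsey-type embeddings of Filtser and Le [2021] also permit a small failure probability. For *multiplicative* error, Cohen-Addad et al. [2023] achieved expected distortion $1+\varepsilon$ with treewidth polylogarithmic in the size and aspect ratio of the graph. Constant expected distortion is impossible with constant treewidth, even for planar graphs [Carroll and Goel, 2004]. Our embedding avoids this obstruction by allowing unbounded stretch on the failure event.

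### 1.2 Preliminaries

Fix $h\ge4$, $\rho\ge1$, and a rational $\varepsilon\in(0,1/2)$. Constants hidden in bounds on costs depend only on $\rho$. Other hidden constants may also depend on $h$. The symbol $\Gamma$ denotes a computable function that may change between statements. We write $\mathrm{opt}$ for the optimal cost, and $o(S)=\sum_{f\in S}o(f)$.

The *type* of a facility is its label set. For $S\subseteq F$, let $S_t$ be the set of its members of type $t$, and let $x(S)=(|S_t|)_t$. Feasibility is a system of linear inequalities in $x(S)$:

$$1\le\sum_t x_t\le k,\qquad \alpha_i\le\sum_{t\ni i}x_t\le\beta_i\quad(1\le i\le\ell).\tag{1}$$

Integer programs with $p$ variables can be solved in $\Gamma(p)$ times polynomial time [Lenstra, 1983]. Adding the constraints $0\le x_t\le|F_t|$ to (1), we can find a feasible set, or report that none exists, in $\Gamma(\ell)n^{O(1)}$ time.

We use the bound $(\log n)^p\le n+p^{O(p)}$ [Zhang et al., 2024, Lemma 1]. By convexity, all $y,z\ge0$ satisfy

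$$(y+z)^\rho\le(1+\varepsilon)^{\rho-1}y^\rho+(1+1/\varepsilon)^{\rho-1}z^\rho.\tag{2}$$

We also need the Steinitz lemma.

**Lemma 1 (Grinberg and Sevastyanov [1980])** *Any finite family of vectors in $[-1,1]^D$ with sum zero can be ordered so that every prefix sum lies in $[-D,D]^D$.*

## 2 An Overview of Our Algorithms

We maintain a feasible solution $A$, called the *anchor*. One round replaces it with a feasible solution of expected cost at most $\mathrm{opt}+O(\varepsilon)\mathrm{cost}(A)$. Polynomially many rounds suffice, starting from any feasible solution. A round has three ingredients.

**Embedding.** At a single distance scale, we contract small clusters so that the relevant paths have few edges. We then delete a random set of clusters to bound the treewidth, and route the surviving paths through a few hubs. Random deletion follows Baker [1994] and Dvořák and Lahiri [2021]. Weak coloring orders, which supply the hubs, were used for minor-free metrics by Bourneuf and Pilipczuk [2025]. To combine scales, we group them into long, randomly shifted blocks. Seen from one block, a region of the block below is a single point. The graphs for different blocks can therefore be glued at cut vertices, and their treewidths do not add up. Cohen-Addad et al. [2019c] use a related separation of scales.

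**Tolerating failures.** As in the algorithm of Cohen-Addad et al. [2021] for doubling metrics, we move badly embedded clients to the anchor, and the analysis adds badly embedded anchor facilities to the optimum. The idea of iterating the improvement also appears there. In our setting, adding facilities may violate the ranges. We split the difference between the optimum and the anchor into small *bundles* of exchanges, any union of which preserves feasibility. This uses the Steinitz lemma in the manner of Eisenbrand and Weismantel [2020].

**Meeting the ranges exactly.** Storing exact label counts in a dynamic program would cost a factor of $k^{\Theta(\ell)}$. We store rounded distances and counts on a shallow tree decomposition, following Lampis [2014] and Katsikarelis et al. [2019]. Rounded label counts would violate the ranges. We instead count the *exchanges that lead back to the anchor*, and absorb the rounding error by performing a small random fraction of them. One balance condition must still hold exactly. Its partial sums are bounded by the bag size, because the exchanges of the optimum can be routed along vertex-disjoint paths.

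## 3 The Algorithms

Section 3.1 gives the embedding, and Section 3.2 describes solutions relative to an anchor. Section 3.3 treats graphs of bounded treewidth, and Section 3.4 combines these parts. Deferred proofs are in the appendices.

### 3.1 Treewidth Reduction

Given a linear order on the vertices of a graph, $x$ *weakly $R$-reaches* $p$ if some $x$–$p$ path with at most $R$ edges has $p$ as its smallest vertex. In particular, $x$ weakly reaches itself. We use four known results.

**Lemma 2** *There is an integer $\kappa=\kappa(h)$ such that the following can be computed in polynomial time for every connected $K_h$-minor-free graph with positive edge lengths.*

*(a) [Chang et al., 2024] For $r>0$, a partition into connected clusters of diameter at most $r$ with the following property. After the clusters are contracted, the clusters of any two vertices at distance at most $r$ are joined by a path with at most $\kappa$ edges.*

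*(b) [Klein et al., 1993, Fakcharoenphol and Talwar, 2003] For $\Delta>0$, a random partition into sets of diameter at most $\Delta$, measured in the whole graph, that separates each pair $u,v$ with probability at most $\kappa\, d(u,v)/\Delta$.*

*(c) [DeVos et al., 2004, Demaine et al., 2005] For an integer $q\ge2$, a partition of the vertices into $q$ possibly empty sets such that deleting any one set leaves treewidth at most $\kappa q$.*

*(d) [van den Heuvel et al., 2017] For an integer $R\ge1$, a linear order in which every vertex weakly $R$-reaches at most $\kappa R^{h-1}$ vertices.*

**Definition 1 (host)** *A host of $G$ is a graph $H$ whose nodes are copies of vertices of $G$. An edge between copies of $u$ and $v$ has length $d(u,v)$. Each $v\in V$ has one designated copy, which we identify with $v$.*

By the triangle inequality, every host satisfies $d_H(u,v)\ge d(u,v)$. We first handle one scale.

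**Lemma 3** *Let $G$ be $K_h$-minor-free. Given $r>0$, an integer $L\ge1$, and $\eta\in(0,1)$, we can sample in $\Gamma(L,\eta)n^{O(1)}$ time a host $H$ with at most $2|V|$ nodes and treewidth $O(L^h/\eta)$ such that each pair with $d(u,v)\le Lr$ satisfies*

$$\Pr\big[d_H(u,v)\le d(u,v)+(4\kappa+6)r\big]\ge1-\eta .$$

Algorithm 1 glues these hosts along a hierarchy of regions. Regions of different levels are regarded as distinct, even if they are equal as sets.

**Algorithm 1: The treewidth-reduction method**

**Input:** A $K_h$-minor-free graph $G$ and $\varepsilon,\eta\in(0,1)$

1. Set $\eta'=\eta/3$, $\theta=\lceil\max\{(4\kappa+12)/\varepsilon,\,2\kappa/\eta'\}\rceil$, and $s=\lceil2/\eta'\rceil$.
2. Draw $\sigma$ uniformly from $\{0,\dots,s-1\}$. Set $\Delta_j=\theta^{\sigma+s(j-1)}$, and let $J\ge1$ be minimal with $\Delta_J>\mathrm{diam}(G)$.
3. Let $V$ be the only region of level $J$. For $j=J-1,\dots,0$, form the regions of level $j$ by intersecting those of level $j+1$ with an independent partition from Lemma 2(b) for $\Delta_j$. As $\Delta_0<1$, the regions of level $0$ are singletons.
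4. For each region $X$, choose $v_X\in X$ and create a copy $z_X$ of $v_X$.
5. For each region $X$ of level $j+1\ge1$, draw an independent host $H_X$ from Lemma 3 with parameters $(\Delta_j,\theta^s,\eta')$. Join $z_X$ to all nodes of $H_X$. For each region $Y\subseteq X$ of level $j$, identify $z_Y$ with the designated copy of $v_Y$ in $H_X$.
6. **Return** the resulting graph $H$. The designated copy of $v$ is the node $z_{\{v\}}$ of level $0$.

**Theorem 1** *For a $K_h$-minor-free graph $G$ and $\varepsilon,\eta\in(0,1)$, Algorithm 1 runs in $\Gamma(\varepsilon,\eta)n^{O(1)}$ time. It returns a connected host $H$ of size $n^{O(1)}$ and treewidth at most $(2/(\varepsilon\eta))^{O(1/\eta)}$ such that each pair $u,v\in V$ satisfies*

$$\Pr\big[d_H(u,v)\le(1+\varepsilon)d(u,v)\big]\ge1-\eta .$$

**Proof** There are $O(n)$ levels, which gives the bounds on size and time. Each graph $H_X+z_X$ is connected and has treewidth $O(\theta^{sh}/\eta)$. These graphs are glued at single nodes along the tree of regions. Hence $H$ is connected and obeys the same treewidth bound.

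Fix $u\ne v$. Choose $i\ge0$ with $\theta^i\le d(u,v)<\theta^{i+1}$, and $j\in\{0,\dots,J-1\}$ with $\Delta_j\le\theta^i<\Delta_{j+1}$. The residue $(i-\sigma)\bmod s$ is uniform. With probability at least $1-\eta'$ it is neither $0$ nor $s-1$, and then

$$\theta\Delta_j\le d(u,v)<\Delta_{j+1}/\theta .\tag{3}$$

Condition on such a $\sigma$. The vertices $u,v$ lie in different regions of level $j+1$ with probability at most

$$\sum_{j'\ge j+1}\kappa\, d(u,v)/\Delta_{j'}\le2\kappa/\theta\le\eta'.$$

Suppose they lie in the same region $X$ of level $j+1$, and let $Y\ni u$ and $Y'\ni v$ be their regions of level $j$. We have $d(v_Y,v_{Y'})\le\Delta_{j+1}=\theta^s\Delta_j$. Conditioned on all regions, Lemma 3 gives, with probability at least $1-\eta'$,

$$d_H(z_Y,z_{Y'})\le d(v_Y,v_{Y'})+(4\kappa+6)\Delta_j\le d(u,v)+(4\kappa+8)\Delta_j .$$

Following the regions that contain $u$ gives $d_H(u,z_Y)\le\Delta_1+\dots+\Delta_j\le2\Delta_j$, and likewise for $v$. Thus $d_H(u,v)\le d(u,v)+(4\kappa+12)\Delta_j$, which is at most $(1+\varepsilon)d(u,v)$ by (3). The three failure probabilities sum to at most $\eta$. □

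### 3.2 The Anchored Search Space

This section and the next apply to any connected graph with nonnegative integer lengths in which distinct facilities are at positive distance. This covers both $G$ and the host from Theorem 1.

Fix a feasible anchor $A$. For each vertex $v$, fix a nearest member $\varphi(v)$ of $A$. Note that $\varphi(a)=a$ for $a\in A$.

**Definition 2 (plan)** *A plan is a triple $(P,Q,U)$ of pairwise disjoint subsets of $F$ with $P\neq\emptyset$, $Q\cap A=\emptyset$, and $U\subseteq A$, such that*

$$|\{f\in P:\tau(\varphi(f))=t\}|+|U_t|=|A_t|\quad\text{for every type }t.\tag{4}$$

*Its open set is $S=P\cup Q$. Its moves, and their kinds, are:*

- *for $f\in P\setminus A$, close $f$ and open $\varphi(f)$, of kind $(\tau(f),\tau(\varphi(f)))$;*
- *for $f\in Q$, close $f$, of kind $(\tau(f),\bot)$;*
- *for $a\in U$, open $a$, of kind $(\bot,\tau(a))$.*

The open set of a plan need not be feasible. There are fewer than $K=(2^\ell+1)^2$ kinds. Let $N_e$ be the number of moves of kind $e$. For $e=(t,t')$, put $\mathbf v_e=\mathbf 1_{t'}-\mathbf 1_t$, where $\mathbf 1_t$ is a unit vector and $\mathbf 1_\bot=0$. Each member of $S\setminus A$ is closed by exactly one move. Together with (4), this gives

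$$x(S)+\sum_eN_e\mathbf v_e=x(A),\qquad\sum_{e=(\cdot,t)}N_e=|A_t\setminus S|\quad\text{for every type } t.\tag{5}$$

Fix an optimal solution $S^*$. Scan its members in nondecreasing order of $d(f,A)$, as in the filtering step of Charikar et al. [2002]. Put $f$ in $P^*$ if $d(f,g)>2d(f,A)$ for every $g$ already in $P^*$, and put it in $Q^*$ otherwise. Let $U^*=A\setminus\varphi(P^*)$.

**Lemma 4** *The triple $(P^*,Q^*,U^*)$ is a plan with the following properties.*

*(i) Every $f\in S^*$ has a guard $g\in P^*$ with $d(f,g)\le2d(f,A)$ and $d(g,A)\le d(f,A)$.*

*(ii) Shortest paths from $g$ to $\varphi(g)$, one for each $g\in P^*$, are vertex-disjoint.*

*(iii) Every member of $S^*\setminus A$ is closed by exactly one move, every member of $A\setminus S^*$ is opened by exactly one move, and no move affects any other facility.*

We call this the *canonical plan* and denote its move counts by $N_e^*$. It is used only in the analysis.

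**Lemma 5** *The moves of the canonical plan can be partitioned into bundles of at most $B=(2\ell+3)^{\ell+1}$ moves such that applying any union of bundles to $S^*$ gives a feasible set.*

### 3.3 The Algorithm in Low-Treewidth Graphs

Define the *value* of a plan by

$$\Phi(P,Q,U)=\mathrm{cost}(P\cup Q)+\varepsilon\Big(4^\rho\sum_{c\in C}d(c,P)^\rho+\sum_{f\in P}o(\varphi(f))\Big).$$

The second term pays in advance for performing an $\varepsilon$ fraction of the moves. Set $\nu=\varepsilon/(4(BK^B+1))$.

**Lemma 6** *If the graph has treewidth at most $w$ and $\mathrm{cost}(A)>0$, then in $\Gamma(w,\ell,\varepsilon)n^{O(1)}$ time we can compute a list of plans, one of which satisfies*

$$\Phi\le\mathrm{opt}+O(\varepsilon)\mathrm{cost}(A)\quad\text{and}\quad|N_e-N_e^*|\le\nu N_e^*\ \text{ for all }e.$$

A *correction* of a plan is a family of integers $m_e\in[0,\varepsilon N_e]$ such that $x(S)+\sum_em_e\mathbf v_e$ satisfies (1).

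**Lemma 7** *Every plan with $|N_e-N^*_e|\le\nu N_e^*$ for all $e$ has a correction.*

**Algorithm 2: Improving the anchor in a low-treewidth graph**

**Input:** An instance, a feasible anchor $A$, and $\varepsilon$

1. If $\mathrm{cost}(A)=0$, **return** $A$. Otherwise compute the list of Lemma 6.
2. For each listed plan, search for a correction $m$ by integer programming. If one exists, modify the open set $S$ as follows.
   - (a) For each kind $e$, select $m_e$ of its moves uniformly at random. Close the facilities that these moves close.
   - (b) For each closed $f\in P$, open $\varphi(f)$ unless it is already open.
   - (c) For each type $t$, let $\mu_t=\sum_{e=(\cdot,t)}m_e$. Open further facilities among the $\mu_t$ cheapest in $A_t\setminus S$ until exactly $\mu_t$ members of $A_t\setminus S$ are open.
3. **Return** the cheapest set obtained.

**Lemma 8** *For any plan and any correction of it, steps (a)–(c) produce a feasible set of expected cost at most $\Phi+2^\rho\varepsilon\,\mathrm{cost}(A)$.*

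The integer programs have fewer than $K$ variables. Lemmas 6, 7, and 8 therefore give the following guarantee.

**Lemma 9** *On graphs of treewidth at most $w$, Algorithm 2 runs in $\Gamma(w,\ell,\varepsilon)n^{O(1)}$ time and returns a feasible set of expected cost at most $\mathrm{opt}+O(\varepsilon)\mathrm{cost}(A)$.*

### 3.4 Extensions to Minor-Free Graphs

Call a pair $u,v$ *preserved* by a host $H$ if $d_H(u,v)\le(1+\varepsilon)d(u,v)$.

**Algorithm 3: One round in a minor-free graph**

**Input:** An instance on $G$, a feasible anchor $A$, and $\varepsilon$

1. Draw $H$ by Algorithm 1 with $\eta=\varepsilon^\rho/B$.
2. For each client $c$, let $\varphi(c)$ be its nearest member of $A$ in $G$. Put $c'=c$ if the pair $c,\varphi(c)$ is preserved, and $c'=\varphi(c)$ otherwise.
3. Form an instance on $H$ with the clients $c'$ and the original facilities, opening costs, and constraints.
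4. **Return** the output of Algorithm 2 on this instance with anchor $A$.

Write $\mathrm{cost}'$ and $\mathrm{opt}'$ for the objective and optimum of the instance in step 3. The two instances have the same feasible sets.

**Lemma 10** *The instance in step 3 has the following properties.*

*(i) $\mathrm{cost}'(A)\le2^\rho\mathrm{cost}(A)$ for every outcome of $H$.*

*(ii) $\mathbb E[\mathrm{opt}']\le\mathrm{opt}+O(\varepsilon)\mathrm{cost}(A)$.*

*(iii) There is a random variable $Z$ with $\mathbb E[Z]=O(\varepsilon)\mathrm{cost}(A)$ such that $\mathrm{cost}(S)\le(1+\varepsilon)^{\rho-1}\mathrm{cost}'(S)+Z$ for all feasible $S$.*

We can now prove the main result.

**Theorem 2** *Fix $h$ and $\rho$. There is a randomized algorithm that, given $\varepsilon\in(0,1)$ and a fair-range clustering instance with opening costs on a $K_h$-minor-free graph, runs in $\Gamma(\ell,\varepsilon)n^{O(1)}$ time. It either correctly reports infeasibility or returns a feasible set. With probability at least $1/2$, this set costs at most $(1+\varepsilon)\mathrm{opt}$.*

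**Proof** Find a feasible set $A_0$ as in Section 1.2, or report that none exists.

Consider Algorithm 3 with anchor $A$ and accuracy $\varepsilon'$, and let $S$ be its output. By Lemma 9 and Lemma 10(i),

$$\mathbb E[\mathrm{cost}'(S)\mid H]\le\mathrm{opt}'+O(\varepsilon')\mathrm{cost}(A).$$

Parts (ii) and (iii) of Lemma 10, together with $\mathrm{opt}\le\mathrm{cost}(A)$, now give

$$\mathbb E[\mathrm{cost}(S)]\le\mathrm{opt}+c_\rho\varepsilon'\,\mathrm{cost}(A)\tag{6}$$

for a constant $c_\rho\ge1$.

Set $\delta=\varepsilon/6$ and $\varepsilon'=\delta/c_\rho$. Run $T=1+\lceil\log_2(1+\mathrm{cost}(A_0))\rceil$ rounds, each using the previous output as its anchor. By (6), the final set $A_T$ satisfies

$$\mathbb E[\mathrm{cost}(A_T)]\le\frac{\mathrm{opt}}{1-\delta}+\delta^T\mathrm{cost}(A_0)\le(1+2\delta)\mathrm{opt}+\delta .$$

The nonnegative variable $\mathrm{cost}(A_T)-\mathrm{opt}$ thus has expectation at most $(\varepsilon/2)\max\{\mathrm{opt},1\}$. By Markov's inequality, it is at most $\varepsilon\max\{\mathrm{opt},1\}$ with probability at least $1/2$. This proves the guarantee when $\mathrm{opt}\ge1$. When $\mathrm{opt}=0$, the same event forces $\mathrm{cost}(A_T)=0$, since costs are integers.

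Finally, $T=O(n)$. By Theorem 1, each host has polynomial size and treewidth bounded in terms of $\ell$ and $\varepsilon$. Lemma 9 gives the running time. □

Independent repetitions reduce the failure probability exponentially. Taking $\ell=0$, and also $k=|F|$ for facility location, gives the remaining rows of the table.

**Corollary 1** *On graphs excluding a fixed minor, $k$-median, $k$-means, and uncapacitated facility location with arbitrary opening costs have randomized $(1+\varepsilon)$-approximation algorithms running in $\Gamma(\varepsilon)n^{O(1)}$ time. The first two open at most $k$ facilities.*

## 4 Conclusions

On graphs excluding a fixed minor, fair-range clustering has an approximation scheme whose only parameters are the number of labels and the accuracy. The excluded minor is used only in Theorem 1, so the same algorithm applies to any class of metrics with such an efficiently computable embedding. It remains open whether the treewidth in Theorem 1 can be made polynomial in $1/\varepsilon$ and $1/\eta$. Our analysis sends each client to its nearest opened facility, so it does not cover capacities, outliers, or fairness constraints within clusters.

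## 5 Broader Impact

This work is theoretical, and its parameter dependence is too large for direct use. The algorithms enforce the ranges they are given. Whether those ranges and labels are appropriate must be judged in each application.

## A Proof of Lemma 3

**Construction.** Temporarily delete the edges longer than $r$, and apply Lemma 2(a) to each component. Restore these edges and contract the clusters. The resulting graph $\hat G$ is a minor of $G$, so it is $K_h$-minor-free.

Set $R=(\kappa+1)(L+1)$ and $q=\lceil R/\eta\rceil$. Order the vertices of $\hat G$ by Lemma 2(d). Partition them into $q$ sets by Lemma 2(c), and delete one set chosen uniformly at random. Call the remaining graph $\hat G'$. For a vertex $x$ of $\hat G'$, let $\mathrm{Hub}(x)$ be the set of vertices it weakly $R$-reaches within $\hat G'$. Then $|\mathrm{Hub}(x)|\le\kappa R^{h-1}$.

The host $H$ consists of $V$ and one further node for each cluster, which is a copy of an arbitrary vertex of that cluster. Join each $v\in V$ to the node of its cluster. Join each surviving cluster $x$ to all other members of $\mathrm{Hub}(x)$.

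**Treewidth.** Take a tree decomposition of $\hat G'$ of width at most $\kappa q$. Replace each bag by the union of $\mathrm{Hub}(x)$ over its members $x$. The new bags cover all edges between cluster nodes.

For each $p$, the set $\{x:p\in\mathrm{Hub}(x)\}$ is connected in $\hat G'$, since every vertex on a path witnessing $p\in\mathrm{Hub}(x)$ also belongs to it. The new bags containing $p$ therefore form a subtree. This gives a tree decomposition with bags of size at most $(\kappa q+1)\kappa R^{h-1}=O(L^h/\eta)$. The rest of $H$ is obtained by adding isolated nodes and then leaves, which preserves the bound.

**Distances.** Let $d(u,v)\le Lr$ and fix a shortest $u$–$v$ path. Cut it greedily into maximal subpaths of length at most $r$, separated by single edges. Each subpath together with the following edge is longer than $r$, so there are at most $L+1$ subpaths.

By Lemma 2(a), the clusters at the ends of a subpath are joined in $\hat G$ by at most $\kappa$ edges, each coming from an edge of length at most $r$. Every vertex in a cluster along this connection is within distance $(2\kappa+1)r$ of the start of the subpath. Concatenating these connections and removing cycles gives a path in $\hat G$ with at most $R$ vertices. It leads from the cluster $x$ of $u$ to the cluster $y$ of $v$.

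This path survives the deletion with probability at least $1-R/q\ge1-\eta$. Its smallest vertex $p$ then lies in $\mathrm{Hub}(x)\cap\mathrm{Hub}(y)$. Let $\bar p$ be the vertex of $G$ copied by $p$. The walk $u,x,p,y,v$ in $H$ has length at most

$$d(u,\bar p)+d(\bar p,v)+4r\le d(u,v)+2(2\kappa+1)r+4r .\qquad\square$$

## B Proof of Lemma 4

A member of $P^*$ is its own guard. A member of $Q^*$ is guarded by an earlier facility that kept it out of $P^*$. This proves (i).

Suppose the paths of distinct $f,g\in P^*$ meet, where $g$ was scanned first. Then $d(f,g)\le d(f,A)+d(g,A)\le2d(f,A)$, which contradicts $f\in P^*$. This proves (ii). In particular, $\varphi$ is injective on $P^*$, and (4) follows.

Every $f\in S^*\cap A$ enters $P^*$, because $d(f,A)=0$ and distinct facilities are at positive distance. Also $\varphi(f)=f$. Hence $Q^*\cap A=\emptyset$ and $U^*\cap S^*=\emptyset$. The first facility scanned enters $P^*$, so the triple is a plan.

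By injectivity, $\varphi$ maps $P^*\setminus A$ into $A\setminus S^*$, and $U^*$ is the rest of $A\setminus S^*$. This proves (iii). □

## C Proof of Lemma 5

Let $y(S)\in\mathbb Z^{\ell+1}$ record the size of $S$ and its $\ell$ label counts. By Lemma 4(iii), different moves affect different facilities. Each move changes $y$ by a fixed vector in $\{-1,0,1\}^{\ell+1}$, and these vectors sum to $y(A)-y(S^*)$.

For each coordinate $i$, add $|y_i(A)-y_i(S^*)|$ dummy vectors. Each is the $i$-th unit vector, with sign opposite to that of $y_i(A)-y_i(S^*)$. The total is now zero. Order all vectors by Lemma 1, so that the prefix sums take at most $B$ distinct values.

While more than $B$ vectors remain, two of the prefix sums of lengths $0,\dots,B$ coincide. Remove the segment between them and make it a group. The other prefix sums are unchanged. The vectors left at the end form the last group. Every group has sum zero and size at most $B$. The bundles are the groups with their dummy vectors removed.

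A union of bundles changes $y$ by the negative of the sum of its dummy vectors. Each coordinate of the resulting vector therefore lies between the corresponding coordinates of $y(S^*)$ and $y(A)$. Feasibility requires each coordinate to lie in an interval, and both $S^*$ and $A$ are feasible. Hence so is the resulting set. □

## D Proof of Lemma 6

**The canonical value.** Let $f$ be the member of $S^*$ nearest to a client $c$. Since $d(f,A)\le d(c,S^*)+d(c,A)$, Lemma 4(i) gives

$$d(c,P^*)\le3d(c,S^*)+2d(c,A).\tag{7}$$

Injectivity of $\varphi$ on $P^*$ gives $\sum_{f\in P^*}o(\varphi(f))\le o(A)$. As $\mathrm{opt}\le\mathrm{cost}(A)$, the canonical plan has value at most $\mathrm{opt}+O(\varepsilon)\mathrm{cost}(A)$.

**A shallow decomposition.** In $\Gamma(w)n^{O(1)}$ time, compute a rooted binary tree decomposition of depth $D=O(\log n)$ with bags of size at most $b=3w+3$ [Bodlaender and Hagerup, 1998]. Put $M=2D+1$.

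A *chain* is a sequence of vertices in which consecutive vertices share a bag. Any two vertices $u,v$ are joined by a chain with at most $M$ steps whose distances sum to $d(u,v)$. To see this, follow the tree path from a bag containing $u$ to a bag containing $v$. A shortest $u$–$v$ path meets the intersections of consecutive bags in this order, and we take one vertex from each.

**Distance certificates.** Let $W=\lceil\mathrm{cost}(A)^{1/\rho}\rceil$, so that $W^\rho\le2^\rho\mathrm{cost}(A)$. Set $\gamma=1+\nu/(2M)$ and $\xi=\varepsilon W/(Mn)$. Then $\gamma^M\le1+\nu\le1+\varepsilon$. Let $\Lambda$ consist of $0$, $\infty$, and the numbers $\xi,\xi\gamma,\xi\gamma^2,\dots$ up to the first one exceeding $20W$.

A *certificate* for a set $X$ is a map $\lambda$ from the vertices to $\Lambda$ with the following property. Every $v\notin X$ with $\lambda(v)<\infty$ has a *witness*, that is, a vertex $u$ sharing a bag with $v$ such that $\lambda(u)+d(u,v)<\lambda(v)$. Following witnesses strictly decreases $\lambda$ and must end in $X$. Thus $\lambda(v)\ge d(v,X)$ for all $v$.

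The sets $X=S^*$ and $X=P^*$ have accurate certificates. Evaluate a chain starting in $X$ as follows. Start with $0$, and at each step add the distance and pass to the next strictly larger element of $\Lambda$, with $\infty$ remaining $\infty$. Let $\lambda(v)$ be the minimum result over all such chains ending at $v$. If $v\notin X$ and $\lambda(v)$ is finite, the penultimate vertex of a minimizing chain is a witness.

Each rounding sends a number $z\le20W$ to at most $\gamma z+\xi$. By (7) and Minkowski's inequality, the vector $(d(c,X))_{c\in C}$ has $\rho$-norm at most $5W$. Using the short chains above, every client satisfies

$$\lambda(c)\le\gamma^M(d(c,X)+M\xi)\le(1+\varepsilon)\big(d(c,X)+\varepsilon W/n\big),$$

and no intermediate value exceeds $12W$. Replacing the distances by $\lambda$ increases the $\rho$-norm by at most $7\varepsilon W$. Consequently,

$$\sum_{c\in C}\lambda(c)^\rho\le\sum_{c\in C}d(c,X)^\rho+O(\varepsilon)\mathrm{cost}(A).\tag{8}$$

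**Annotations.** An *annotation* gives each vertex $v$ two values $\lambda_1(v),\lambda_2(v)\in\Lambda$, which must be finite at clients. It also gives $v$ a role: $P$ (allowed on $F$), $Q$ (allowed on $F\setminus A$), $U$ (allowed on $A$), or none. The *balance* of $v$ is the vector

$$[v\in P]\,\mathbf 1_{\tau(\varphi(v))}-[v\in A\setminus U]\,\mathbf 1_{\tau(v)} .$$

An annotation is *valid* if $\lambda_1$ is a certificate for $P\cup Q$, $\lambda_2$ is a certificate for $P$, and the balances sum to zero. The last condition is (4), and finiteness of $\lambda_2$ at a client forces $P\neq\emptyset$. A valid annotation therefore describes a plan.

Define $\hat\Phi$ like $\Phi$, with $\lambda_1(c)$ and $\lambda_2(c)$ in place of $d(c,P\cup Q)$ and $d(c,P)$. Valid annotations satisfy $\Phi\le\hat\Phi$. By (8), the canonical plan has a valid annotation with $\hat\Phi\le\mathrm{opt}+O(\varepsilon)\mathrm{cost}(A)$, which we also call canonical. Both $\hat\Phi$ and the counts $N_e$ are sums of nonnegative contributions of single vertices.

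**The partial balances are small.** For a tree node $z$, let $V_z$ be the set of vertices that occur only in bags of the subtree of $z$. In the canonical annotation, the total balance of $V_z$ is

$$\sum_{g\in P^*}\big([g\in V_z]-[\varphi(g)\in V_z]\big)\,\mathbf 1_{\tau(\varphi(g))}.$$

A term is nonzero only if the path from $g$ to $\varphi(g)$ has exactly one end in $V_z$. Such a path meets the bag of $z$. By Lemma 4(ii), there are at most $b$ such paths. Every coordinate of the total thus lies in $[-b,b]$.

**The dynamic program.** A *partial solution* at $z$ annotates all vertices in the bags of the subtree of $z$. We require that all vertices of $V_z$ have the witnesses they need, and that the total balance of $V_z$ has all coordinates in $[-b,b]$. Its objective and move counts are summed over $V_z$. Its *signature* records:

- the annotation of the bag of $z$;
- which values in this bag already have a witness within a bag of the subtree;
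- the total balance of $V_z$.

Its *class* consists of the signature and, for each kind, the value $\lfloor\log_\gamma N_e\rfloor$, with a separate symbol for $N_e=0$.

Process the tree from the leaves upward. At $z$, try each annotation of its bag together with each choice of stored partial solutions at its children that agree with it on shared vertices. Discard combinations that violate the requirements. In each class, store one partial solution of minimum objective, along with its true counts.

We claim that a node of height $i$ stores a partial solution that compares with the restriction of the canonical annotation as follows. It has the same signature, no larger objective, and counts within a factor of $\gamma^{i+1}$ in both directions.

To prove the claim, combine the canonical annotation of the bag with the solutions given by induction at the children, if there are any. The signatures at the children and the annotation of the bag determine both the new signature and whether the requirements hold. The combination is therefore admitted and has the canonical signature. The set $V_z$ is the disjoint union of the children's sets and the vertices whose highest bag is that of $z$. By additivity, the combination has no larger objective, and its counts are within a factor of $\gamma^i$. The stored member of its class changes each count by at most another factor of $\gamma$. This proves the claim.

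At the root, output the plans of all stored solutions with balance zero. Since $\gamma^{D+1}\le1+\nu$, one of them satisfies both conditions of the lemma.

**Running time.** We have $|\Lambda|=O(\nu^{-1}\log n\log(n/\varepsilon))$. The number of classes at a node is at most

$$(16|\Lambda|^2)^b\,(2b+1)^{2^\ell}\,\big(O(\nu^{-1}\log^2n)\big)^K .$$

This is at most $\Gamma(w,\ell,\varepsilon)\,n$, by the bound on powers of $\log n$ in Section 1.2. The work at each node is polynomial in this number and $n$. □

## E Proof of Lemma 7

Call two bundles from Lemma 5 *alike* if they contain the same number of moves of every kind. There are at most $K^B$ classes of alike bundles. Put $\zeta=\varepsilon/4=\nu(BK^B+1)$. From each class, say with $p$ bundles, select $\lfloor\zeta p\rfloor$ of them. The number $m_e^*$ of selected moves of kind $e$ satisfies

$$\zeta N_e^*-BK^B\le m_e^*\le\zeta N_e^* .$$

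Define $m_e=m_e^*+N_e-N_e^*$.

If $\nu N_e^*<1$, integrality gives $N_e=N_e^*$, so $m_e\ge0$. Otherwise,

$$m_e^*\ge\nu N_e^*(BK^B+1)-BK^B\ge\nu N_e^*,$$

and again $m_e\ge0$. In both cases, $m_e\le(\zeta+\nu)N_e^*\le\varepsilon N_e^*/2\le\varepsilon N_e$.

Finally, $N_e-m_e=N_e^*-m_e^*$. Applying (5) to both plans gives

$$x(S)+\sum_em_e\mathbf v_e=x(A)-\sum_e(N_e^*-m_e^*)\mathbf v_e=x(S^*)+\sum_em_e^*\mathbf v_e .$$

The right side is the type vector of the set obtained by applying the selected bundles to $S^*$. It satisfies (1) by Lemma 5. □

## F Proof of Lemma 8

**Feasibility.** By (5), $\mu_t\le\varepsilon|A_t\setminus S|$. Step (b) opens at most $\mu_t$ new facilities of type $t$, all in $A_t\setminus S$. Step (c) can therefore bring their number to exactly $\mu_t$. Distinct moves close distinct facilities, and none of these belongs to $A$. The final set $S'$ has type vector $x(S)+\sum_em_e\mathbf v_e$, so it is feasible.

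**Opening cost.** Each move is selected with probability at most $\varepsilon$. Step (b) thus costs at most $\varepsilon\sum_{f\in P}o(\varphi(f))$ in expectation. The $\mu_t$ cheapest members of $A_t\setminus S$ cost at most $\varepsilon\,o(A_t)$ in total, so step (c) costs at most $\varepsilon\,o(A)$.

**Connection cost.** Fix a client $c$. With probability at least $1-\varepsilon$, its nearest member of $S$ stays open. Let $f$ be its nearest member of $P$. In every outcome, $S'$ contains $f$ or $\varphi(f)$, so

$$d(c,S')\le d(c,f)+d(f,A)\le2d(c,P)+d(c,A).$$

It follows that

$$\mathbb E[d(c,S')^\rho]\le d(c,S)^\rho+\varepsilon\big(4^\rho d(c,P)^\rho+2^\rho d(c,A)^\rho\big).$$

Summing over the clients and adding the opening costs proves the lemma. □

## G Proof of Lemma 10

In this proof, $d$ and $\varphi$ refer to $G$.

**(i)** By the definition of $c'$, every outcome satisfies

$$d_H(c',\varphi(c))\le2d(c,A).\tag{9}$$

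Raising to the power $\rho$ and summing gives the claim.

**(ii)** Before $H$ is drawn, fix an optimum $S^*$ in $G$, its canonical plan, and the bundles of Lemma 5. For $a\in A$, let $f$ be a nearest member of $S^*$, and let $g_a$ be the guard of $f$. Since $d(f,A)\le d(a,S^*)$, Lemma 4(i) gives

$$d(a,g_a)\le3d(a,S^*),\qquad d(a,\varphi(g_a))\le4d(a,S^*).$$

Call $a$ *exposed* if at least one of these two pairs is not preserved. By Theorem 1, this has probability at most $2\eta$. Obtain $S'$ from $S^*$ by applying every bundle that contains a move opening an exposed facility. The set $S'$ is feasible by Lemma 5. By the union bound, each move is applied with probability at most $2B\eta$. In particular,

$$\mathbb E[o(S')]\le o(S^*)+2B\eta\,o(A).$$

By Lemma 4(iii), every exposed member of $A$ belongs to $S'$. For an unexposed $a$, the set $S'$ contains $g_a$ or $\varphi(g_a)$, and both corresponding pairs are preserved. Hence, in every outcome,

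$$d_H(a,S')\le8d(a,S^*)\quad\text{for all }a\in A.$$

Combining this with (9) and $d(\varphi(c),S^*)\le d(c,A)+d(c,S^*)$ gives, again in every outcome,

$$d_H(c',S')\le10\big(d(c,A)+d(c,S^*)\big).\tag{10}$$

Let $f_c$ be the member of $S^*$ nearest to $c$. With probability at least $1-(2B+2)\eta$, the pairs $c,\varphi(c)$ and $c,f_c$ are both preserved and $f_c\in S'$. In that event, $c'=c$ and $d_H(c',S')\le(1+\varepsilon)d(c,S^*)$. Using (10) otherwise, we obtain

$$\mathbb E[\mathrm{cost}'(S')]\le(1+\varepsilon)^\rho\mathrm{opt}+2B\eta\,o(A)+(2B+2)\eta\,10^\rho\sum_{c\in C}\big(d(c,A)+d(c,S^*)\big)^\rho .$$

Since $B\eta\le\varepsilon$ and $\mathrm{opt}\le\mathrm{cost}(A)$, the right side is at most $\mathrm{opt}+O(\varepsilon)\mathrm{cost}(A)$. As $\mathrm{opt}'\le\mathrm{cost}'(S')$, the claim follows.

**(iii)** A host does not contract distances, so $d(c,S)\le d_H(c',S)+d(c,c')$. By (2), the stated inequality holds with

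$$Z=(1+1/\varepsilon)^{\rho-1}\sum_{c\in C}d(c,c')^\rho .$$

A client moves with probability at most $\eta$, and then by the distance $d(c,A)$. Therefore $\mathbb E[Z]\le(2/\varepsilon)^{\rho-1}\eta\,\mathrm{cost}(A)=O(\varepsilon)\mathrm{cost}(A)$. □
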